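# A Logarithmic Law of Forgetting for Label-Wise Replay in Multi-Label Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay methods for Multi-Label Continual Learning (MLCL) store a subset of each past task and correct its imbalance label by label, using weights, margins or stored class counts. We ask how much Macro-AUC any such method can retain. Let $\tau$ be the frequency of the rarest label and let the memory hold $\tau^{-\alpha}$ instances, with $0<\alpha\le1$. Suppose that the number of labels and the feature dimension are $\tau^{-o(1)}$ and that the dimension is unbounded. We prove that the minimax loss of Macro-AUC tends to exactly $(1-\alpha)/2$ once there are $\omega(\log\frac1\tau)$ labels and an instance may carry $\omega(\log\log\frac1\tau)$ of them. Both thresholds are sharp: below either one, the loss tends to zero. The lower bound holds for every choice of loss, weights and margins, and comes from arranging label co-occurrence along a depth-robust graph. The upper bounds come from a new memory-updating strategy. For the reweighted margin loss RLDAM, the lower bound persists even if the memory is chosen with full knowledge of the features.

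## 1 Introduction

In MLCL, a learner meets a sequence of multi-label tasks and keeps a small memory of each. Label frequencies often differ by orders of magnitude, and Macro-AUC counts every label equally. The memory must therefore serve rare and common labels at once.

Zhang et al. (2025) approach this problem with two tools. Their RLDAM loss gives each label its own margin and its own weights for positive and negative instances. Their Weight Retain Updating (WRU) selects a memory that matches each label's positive-to-negative ratio, and it stores the original counts. The aim is that the risk on the memory should estimate the risk on the whole task almost without bias. Earlier rules, such as PRS (Kim et al. 2020) and OCDM (Liang and Li 2022), also select by label statistics.

In this design, all corrections are made per label, so all stored positives of one label count equally. We call it *label-wise replay*, and we ask: **how much can label-wise replay retain, with the best possible memory rule and the best possible loss?**

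The difficulty is co-occurrence. Images stored for the rare label *tiger* are also positives of *animal*. No weight attached to *animal* can undo this bias. It can only be diluted by storing many more ordinary animals, and these may in turn bias a still more common label. The costs multiply along such chains. A memory rule can break a chain by giving up some labels, so the question is whether a few sacrifices always suffice.

Our contributions are as follows.

1. We determine the minimax forgetting of label-wise replay. With $m\le1/\tau$ stored instances it is $\frac12\big(1-\frac{\log m}{\log(1/\tau)}\big)+o(1)$, provided that the number of labels and the label cardinality exceed two sharp thresholds.
2. We give a memory rule, Scale-Compressed Updating (SCU), that attains this value above the thresholds and has vanishing forgetting below either of them.
3. We exhibit tasks on which *no* subset of size $\tau^{-\alpha}$, $\alpha<1$, meets the unbiasedness goal behind WRU.

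## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line. Throughout,
$$L=\log(1/\tau).$$

### 2.1 Problem Setup

**Tasks.** In class-incremental MLCL, tasks have disjoint labels, and a past task enters the replay objective only through its memory. We therefore fix one past task and let $m$ be its share of the memory.

The task has data $\mathbb D=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$ and label matrix $\mathbf Y=(y_{ik})$. Let $\mathbb D_k^+$ and $\mathbb D_k^-$ index the positives and negatives of label $k$, and let $n_k=|\mathbb D_k^+|$. A *linear head* for label $k$ is a function $\langle\mathbf w,\Phi_k(\cdot)\rangle$, where $\Phi_k$ is a known feature map into $\mathbb R^d$.

**Assumption 1.** The task has at most $K$ labels. Each instance has at most $c$ positive labels. Every label satisfies $\tau n\le n_k\le n/2$.

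**Replay.** For $\mathbb M\subseteq[n]$, write $\mathbb M_k^\pm=\mathbb M\cap\mathbb D_k^\pm$.

**Definition 1 (Label-wise replay).** A label-wise replay method has two parts, both of which may be randomized.

1. A memory rule reads $\mathbf Y$ and selects a set $\mathbb M$ with $|\mathbb M|\le m$.
2. For each $k$, a learner receives $\mathbf Y$, $\mathbb M$, and the two *unordered multisets* $\{\mathbf x_i:i\in\mathbb M_k^+\}$ and $\{\mathbf x_i:i\in\mathbb M_k^-\}$. It returns a score function $\hat f_k$, which need not be linear.

Reservoir sampling, PRS, OCDM and WRU are memory rules of this kind. The learner may use any stored label statistic, since it sees all of $\mathbf Y$. It is not told which stored input belongs to which row.

For a base loss $\ell$ and margins $\Delta_k^\pm$, the RLDAM risk $\widehat R_{\mathbb M}(f)$ is the average over labels of
$$\widehat R_{\mathbb M,k}(f_k)=\frac1{|\mathbb M_k^+|}\sum_{i\in\mathbb M_k^+}\ell\big(f_k(\mathbf x_i)-\Delta_k^+\big)+\frac1{|\mathbb M_k^-|}\sum_{i\in\mathbb M_k^-}\ell\big(-f_k(\mathbf x_i)-\Delta_k^-\big).\tag{1}$$
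Empty averages are zero, and $\widehat R_{\mathbb D}$ denotes the case $\mathbb M=[n]$. The kernel class analyzed by Zhang et al. constrains each head separately, so minimizing (1) over it is label-wise. The same holds with any other per-label weights, with binary cross-entropy, and with pairwise AUC losses.

### 2.2 Evaluation Measure

Let $\psi(t)$ be $1$, $\frac12$ or $0$ according as $t>0$, $t=0$ or $t<0$. Let $\mathrm{AUC}_k(f_k)$ be the average of $\psi(f_k(\mathbf x_i)-f_k(\mathbf x_{i'}))$ over $(i,i')\in\mathbb D_k^+\times\mathbb D_k^-$. We count ties as one half, so that chance level is $\frac12$; Zhang et al. count them as errors.

The *forgetting* of a method on a task is the average over labels of
$$\max_{f_k\text{ linear}}\mathrm{AUC}_k(f_k)-\mathbb E\,\mathrm{AUC}_k(\hat f_k).$$
It is the Macro-AUC lost by learning from the memory instead of the whole task. Let $F^*=F^*(\tau,K,c,d,m)$ be its infimum over label-wise replay methods of the supremum over tasks satisfying Assumption 1. Constant inputs show that $F^*\ge0$, and constant heads show that $F^*\le\frac12$.

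## 3 Method

WRU controls how many positives of each label are stored. SCU instead keeps the *sampling rate* nearly constant across the positives of each label, and gives up the labels for which this is too costly. Fix an accuracy $\varepsilon\in(0,\frac12]$.

### 3.1 Sampling Plans

**Definition 2 (Plan).** A plan consists of a set $\mathbb J$ of retained labels, a rate $\rho_k\ge1/n_k$ for each $k\in\mathbb J$, and a rate $q_i\ge0$ for each instance. Its *cost* and its *distortions* are
$$Q=\max\Big\{1,\sum_iq_i\Big\},\qquad e_k=\frac1{n_k}\sum_{i\in\mathbb D_k^+}\Big|\frac{q_i}{\rho_k}-1\Big|.$$

We use three plans, specified in Appendix B. Each is computed from $\mathbf Y$ in polynomial time.

- The **window plan** retains the labels whose log-frequencies lie in a well-chosen cyclic window.
- The **greedy plan** retains every label. Moving from rare to common labels, it lowers the rate as far as dilution allows.
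- The **bit-deletion plan** rounds log-frequencies to integers and deletes some of their binary digits. It discards the few instances whose labels this would confuse. The idea is adapted from the depth reduction of Valiant (1977).

### 3.2 Scale-Compressed Updating for Memory

> **Algorithm 1: Replay with SCU.**
> **Input:** a task, a plan, the accuracy $\varepsilon$ and the memory size $m$.
> 1. Set $h=d/\varepsilon^2$ and $g(t)=\min\{1,\ h(t+Q/(\varepsilon n))\}$.
> 2. Store each instance $i$ independently with probability $p_i=g(q_i)$. If more than $m$ instances are drawn, store nothing.
> 3. At replay time, if $k\in\mathbb J$ and both $\mathbb M_k^\pm$ are nonempty, return a linear head that maximizes the AUC on the memory. Otherwise return a constant head.

**Lemma 1 (Guarantee of a plan, proof in Appendix A).** *Suppose that the task has $K$ labels and $m\ge2dQ/\varepsilon^4$. Then Algorithm 1 has forgetting at most*
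$$\frac12\Big(1-\frac{|\mathbb J|}K\Big)+C\Big(\varepsilon+\frac1K\sum_{k\in\mathbb J}e_k\Big).$$
*Moreover, if $\ell$ is monotone and $k\in\mathbb J$, then*
$$\mathbb E\sup_{f_k}|\widehat R_{\mathbb M,k}(f_k)-\widehat R_{\mathbb D,k}(f_k)|\le CB(\varepsilon+e_k),$$
*where the supremum is over the linear heads whose losses on $\mathbb D$ lie in $[0,B]$.*

Thus SCU also preserves the RLDAM risk of the labels that it retains.

## 4 Theoretical Analyses

We first bound the forgetting of SCU. We then show that no label-wise method does better, and combine the two results.

**Theorem 1 (Guarantees of SCU, proof in Appendix B).** *Let $\varepsilon\in(0,\frac12]$ and $\gamma=\varepsilon^{-1}\log(c/\varepsilon)$.*

1. *For every $m\ge1$, $\ F^*\le\frac12\Big[1-\frac1L\log\frac{\varepsilon^5m}{4Kd}\Big]_++C\varepsilon$.*
2. *If $m\ge2d\varepsilon^{-4}(1+1/\varepsilon)^{K-1}$, then $F^*\le C\varepsilon$.*
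3. *If $m\ge2dK\varepsilon^{-4}\exp\!\big(4(L+\gamma)(1+L/\gamma)^{-\varepsilon/c}\big)$, then $F^*\le C\varepsilon$.*

**Theorem 2 (Limit of label-wise replay, proof in Appendix C.2).** *Let $\eta\le1/16$ be the reciprocal of a positive integer. There is a constant $C_\eta$ such that, whenever $L\ge C_\eta$, $K\ge C_\eta L$, $c\ge C_\eta\log L$, $d\ge1/\eta$ and $1\le m\le1/\tau$,*
$$F^*\ge\frac12\Big(1-\frac{\log m}L\Big)-11\eta .$$
*The hard tasks use one feature map for all labels.*

**Theorem 3 (The logarithmic law and its thresholds).** *Let $\tau\to0$, with $\log(Kd)=o(L)$ and $(\log m)/L\to\alpha\in(0,1]$. Then*
$$F^*\longrightarrow\begin{cases}0&\text{if }K=o(L)\ \text{ or }\ c=o(\log L),\\[1mm]\dfrac{1-\alpha}2&\text{if }K=\omega(L),\ \ c=\omega(\log L)\ \text{ and }\ d\to\infty.\end{cases}$$

*Proof.* Fix $\varepsilon$. If $K=o(L)$, the memory required in Theorem 1(2) is $e^{o(L)}$. If $c=o(\log L)$, then $\gamma=O(\log\log L)$ and $(1+L/\gamma)^{-\varepsilon/c}\to0$, so the memory required in Theorem 1(3) is $e^{o(L)}$. In both cases $\limsup F^*\le C\varepsilon$, and we let $\varepsilon\to0$.

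In the second regime, Theorem 1(1) gives $\limsup F^*\le\frac{1-\alpha}2+C\varepsilon$. Theorem 2 and $F^*\ge0$ give $\liminf F^*\ge\frac{1-\alpha}2-11\eta$. Let $\varepsilon,\eta\to0$. ∎

Definition 1 excludes memory rules that inspect features, such as herding. For RLDAM with label-specific features, such rules do not help.

**Theorem 4 (No good subset exists for RLDAM, proof in Appendix C.3).** *Let $\eta,L,K,c,m$ be as in Theorem 2, and put $\alpha=(\log m)/L$. There is a task satisfying Assumption 1, with heads $f_k=w_k\Phi_k$, $w_k\in[-1,1]$, in dimension $d=1$, that has the following properties.*

1. *Take any $\mathbb M$ with $|\mathbb M|\le m$, any convex nonincreasing $\ell$, any margins, and any nonnegative weights in place of $1/|\mathbb M_k^\pm|$ in (1). Then the minimum-norm minimizer has forgetting at least $\frac{1-\alpha}2-5\eta$.*
2. *For the hinge loss with nonnegative margins, one fixed $f$ satisfies $\widehat R_{\mathbb D}(f)-\widehat R_{\mathbb M}(f)\ge2(1-\alpha)-14\eta$ for every $\mathbb M$ with $|\mathbb M|\le m$.*

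For comparison, we record what happens outside Definition 1. This is standard importance sampling, in the style of Acharya et al. (2000) and Cohen (2015), and we claim no novelty for it.

**Proposition 1 (Per-instance weights, proof in Appendix D).** *If stored instances may carry individual weights, then $m\ge2Kd/\varepsilon^3$ suffices for forgetting $C\varepsilon$, for every $\tau$. The weight of instance $i$ can be computed from $\mathbf y_i$ and the counts $|\mathbb D_k^\pm|$.*

**Remark.**

**(1) Returns on memory are logarithmic.** Above the thresholds, a memory of size $\tau^{-1/2}$ loses $\frac14$ in Macro-AUC. Vanishing forgetting requires $m\ge\tau^{-1+o(1)}$, which is essentially what uniform sampling needs just to see the rarest label.

**(2) Balancing can be useless.** On the tasks of Theorem 2, uniform sampling already attains the bound (Appendix C.2). No rule in Definition 1 improves on it there by more than $O(\eta)+o(1)$.

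**(3) Unbiasedness can be unattainable.** Theorem 4(2) holds for every subset. Hence no random memory of that size gives $\mathbb E\,\widehat R_{\mathbb M}(f)\approx\widehat R_{\mathbb D}(f)$. Substituting the stored counts $|\mathbb D_k^\pm|$ into (1) only lowers $\widehat R_{\mathbb M}$ further.

**(4) The stored counts suffice if used across labels.** Proposition 1 needs only the counts that WRU already keeps. Take $K=L\log L$, $c=K$ and $d=L$. Per-instance weights then reach any fixed accuracy with $\mathrm{poly}(L)$ instances, whereas label-wise replay needs $e^{\Omega(L)}$.

## 5 Related Work

**Memory in Continual Learning.** Knoblauch et al. (2020) and Chen et al. (2022) prove memory lower bounds that arise from the interaction of several tasks. Peng et al. (2023) and Gong et al. (2026) bound the generalization error of rehearsal in terms of buffer size. Our obstruction occurs within a single task. Zhang et al. (2025) build on Wu et al. (2023) and Cao et al. (2019) to give an upper bound for Macro-AUC under replay. We know of no earlier lower bound, or minimax value, for label-wise replay.

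**Multi-Label Resampling.** Charte et al. (2019) observe that the concurrence of rare and common labels hampers resampling. The closest work is that of Wu et al. (2020). They identify the within-label bias caused by class-aware sampling and correct it with instance-dependent weights. Their analysis concerns one sampler, and their evidence of benefit is experimental. Theorem 3 gives the cost of omitting such a correction under the *best* sampler, and shows when this cost vanishes. Setting an instance's rate by its rarest label, as our plans do, follows repeat-factor sampling (Gupta et al. 2019).

**Depth-Robust Graphs.** These graphs originate with Erdős et al. (1975), and we use the strong form due to Alwen et al. (2018). Valiant (1977) showed that sufficiently sparse graphs cannot be depth-robust. These two facts underlie the two sides of our threshold $c\asymp\log\log(1/\tau)$. To our knowledge, their connection with resampling is new.

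## 6 Conclusion and Discussion

Above two sharp thresholds, label-wise replay can guarantee to retain a fraction $\log m/\log(1/\tau)$ of the labels, and no more. Below either threshold, SCU retains almost all of them.

The results are worst-case and asymptotic, the constants $C_\eta$ are large, and we report no experiments. They measure what the memory itself retains, so frozen heads, distillation and shared trainable representations lie outside the model. We do not claim that the AUC maximization in Algorithm 1 is efficient. The critical ranges $K=\Theta(L)$ and $c=\Theta(\log L)$ remain open.

## Appendix A: Proof of Lemma 1

Fix a label $k$. Let $\mathcal H$ be the family of sets $\{i:\langle\mathbf w,\Phi_k(\mathbf x_i)\rangle>t\}$. It has VC dimension at most $d+1$ and contains $[n]$. Since $[n]$ is finite, it also contains the sets defined by non-strict inequalities. For $\mathbb A\subseteq\mathbb S\subseteq[n]$, define
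$$\operatorname{dist}(\mathbb A,\mathbb S)=\max_{H\in\mathcal H}\left|\frac{|\mathbb A\cap H|}{|\mathbb A|}-\frac{|\mathbb S\cap H|}{|\mathbb S|}\right|,\qquad\operatorname{dist}(\emptyset,\mathbb S)=1.$$

We use the standard maximal inequality for VC classes, obtained from symmetrization and the entropy integral (van der Vaart and Wellner 1996, Sections 2.2, 2.3 and 2.6). For independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$ and real numbers $\omega_i$,
$$\mathbb E\max_{H\in\mathcal H}\Big|\sum_{i\in H}\omega_i(\xi_i-p_i)\Big|\le C\sqrt{d\sum_i\omega_i^2p_i}.\tag{2}$$

**Lemma 2 (Sampling at a nearly constant rate).** *Let $\mathbb A$ contain each $i\in\mathbb S$ independently with probability $p_i$. Let $p\in(0,1]$ and $\mu=p|\mathbb S|$, and suppose that $\sum_{i\in\mathbb S}|p_i-p|\le\kappa\mu$. If $p=1$ or $\mu\ge d/\varepsilon^2$, then $\mathbb E\operatorname{dist}(\mathbb A,\mathbb S)\le C(\kappa+\varepsilon)$.*

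*Proof.* Put $Z=\max_H\big||\mathbb A\cap H|-p|\mathbb S\cap H|\big|$. Taking $H=[n]$ gives $\big||\mathbb A|-\mu\big|\le Z$. If $\mathbb A\ne\emptyset$, each of the two differences
$$\frac{|\mathbb A\cap H|}{|\mathbb A|}-\frac{|\mathbb A\cap H|}{\mu},\qquad\frac{|\mathbb A\cap H|}{\mu}-\frac{|\mathbb S\cap H|}{|\mathbb S|}$$
is at most $Z/\mu$ in absolute value. If $\mathbb A=\emptyset$, then $Z=\mu$. Hence $\operatorname{dist}(\mathbb A,\mathbb S)\le2Z/\mu$ in all cases.

If $p=1$, then $\mathbb EZ\le\sum_{i\in\mathbb S}(1-p_i)\le\kappa\mu$. Otherwise, (2) gives
$$\mathbb EZ\le\kappa\mu+C\sqrt{d(1+\kappa)\mu}\le C(\kappa+\varepsilon)\mu.\qquad∎$$

*Proof of Lemma 1.* The expected number of drawn instances is at most $hQ(1+1/\varepsilon)\le2dQ/\varepsilon^3\le\varepsilon m$. By Markov's inequality, the memory overflows with probability at most $\varepsilon$. Fix $k\in\mathbb J$.

*Positives.* The function $g$ is nondecreasing and $g(t)/t$ is nonincreasing. Therefore
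$$|g(q_i)-g(\rho_k)|\le g(\rho_k)\,|q_i/\rho_k-1|.$$
Also, either $g(\rho_k)=1$ or $g(\rho_k)n_k\ge h\rho_kn_k\ge h$. So Lemma 2 applies to $\mathbb D_k^+$ with $p=g(\rho_k)$ and $\kappa=e_k$.

*Negatives.* Take $p=g(0)$. If $p=1$, all instances are drawn. Otherwise, $\mu=p|\mathbb D_k^-|\ge hQ/(2\varepsilon)\ge h$ and $\sum_i|p_i-p|\le hQ\le2\varepsilon\mu$. So Lemma 2 applies with $\kappa=2\varepsilon$.

Let $\delta_k=\operatorname{dist}(\mathbb M_k^+,\mathbb D_k^+)+\operatorname{dist}(\mathbb M_k^-,\mathbb D_k^-)$. Including the overflow event, we obtain $\mathbb E\delta_k\le C(e_k+\varepsilon)$.

For a linear head and a fixed negative instance, the average of $\psi$ over the positives is the mean of the frequencies of two sets in $\mathcal H$. The same holds with the roles exchanged. Thus, when both $\mathbb M_k^\pm$ are nonempty, the AUC on the memory is within $\delta_k$ of $\mathrm{AUC}_k$ for every linear head. Its maximizer then loses at most $2\delta_k$. If either set is empty, then $\delta_k\ge1$ and this bound is trivial. Each label outside $\mathbb J$ loses at most $\frac12$. Averaging over labels proves the first claim.

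For monotone $\ell$, the superlevel sets of the two losses in (1) belong to $\mathcal H$. Integrating over levels in $[0,B]$ gives $|\widehat R_{\mathbb M,k}-\widehat R_{\mathbb D,k}|\le B\delta_k$, which proves the second claim. ∎

## Appendix B: Proof of Theorem 1

The three statements are monotone in $K$, so we may assume that there are exactly $K$ labels. In each case we construct a plan and apply Lemma 1.

### B.1 The Window Plan

Let $\beta=\min\{1,\frac1L\log\frac{\varepsilon^5m}{4Kd}\}$. If $\beta\le0$, constant heads suffice. Otherwise it is enough to find a plan with
$$|\mathbb J|\ge\beta K,\qquad e_k\le\varepsilon,\qquad Q\le2Ke^{\beta L}/\varepsilon .$$

Place label $k$ at $z_k=\frac1L\log\frac{n_k}{\tau n}\in[0,1)$. By averaging, some arc $[\sigma,\sigma+\beta)$ modulo $1$, with $\sigma\in[0,1)$, contains at least $\beta K$ labels. These labels form $\mathbb J$.

*Case $\sigma+\beta\le1$.* Let $\rho=e^{-\sigma L}/(\tau n)$ and $\rho_k=\rho$. Set $q_i=\rho$ on $\bigcup_{k\in\mathbb J}\mathbb D_k^+$ and $q_i=0$ elsewhere. Then $1\le\rho n_k\le e^{\beta L}$ and $e_k=0$ for $k\in\mathbb J$, and $Q\le Ke^{\beta L}$.

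*Case $\sigma'=\sigma+\beta-1>0$.* Call $k$ *low* if $z_k<\sigma'$ and *high* if $z_k\ge\sigma$. Let $\mathbb U$ be the union of the positive sets of the low labels, so that $|\mathbb U|\le K\tau ne^{\sigma'L}$. Set
$$\rho=\frac{Ke^{(\sigma'-\sigma)L}}{\varepsilon\tau n},\qquad q_i=\rho+\frac{\mathbf 1[i\in\mathbb U]}{\tau n}.$$
A low label receives $\rho_k=\rho+1/(\tau n)\ge1/n_k$ and has $e_k=0$. A high label receives $\rho_k=\rho$. It satisfies $\rho n_k\ge Ke^{\sigma'L}/\varepsilon\ge1$, and so $e_k\le|\mathbb U|/(\tau n\rho n_k)\le\varepsilon$. Finally,
$$\sum_iq_i\le n\rho+Ke^{\sigma'L}\le2Ke^{\beta L}/\varepsilon .$$
This proves part (1).

### B.2 The Greedy Plan

Retain all labels, ordered so that $n_1\le\dots\le n_K$. Define recursively
$$\rho_1=\frac1{n_1},\qquad Q_k=\sum_{j\le k}\rho_jn_j,\qquad\rho_k=\min\Big\{\rho_{k-1},\frac{Q_{k-1}}{\varepsilon n_k}\Big\}.$$
Let $q_i$ be the rate of the first positive label of $i$, or $0$ if there is none. Since $Q_1=1$ and $Q_k\le(1+1/\varepsilon)Q_{k-1}$, we have $Q\le Q_K\le(1+1/\varepsilon)^{K-1}$.

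Fix $k$, and let $j\le k$ be the least index with $\rho_j=\rho_k$. If $j=1$, then $e_k=0$ and $\rho_kn_k\ge1$. If $j>1$, then $\rho_j<\rho_{j-1}$, so
$$\rho_kn_k\ge\rho_jn_j=Q_{j-1}/\varepsilon\ge1.$$
A positive of $k$ has $q_i=\rho_k$ unless its first label precedes $j$, in which case $q_i>\rho_k$. The total rate of such instances is at most $Q_{j-1}$. Hence $e_k\le Q_{j-1}/(\rho_kn_k)\le\varepsilon$. This proves part (2).

### B.3 The Bit-Deletion Plan

*Scales.* For $\theta\in[0,1)$, put
$$z_k=\theta+\frac1\gamma\log\frac{n_k}{\tau n},\qquad s_k=\lfloor z_k\rfloor .$$
Retain $k$ if $z_k-s_k\le1-\varepsilon$. By averaging, some $\theta$ retains at least $(1-\varepsilon)K$ labels. From now on, only retained labels are considered. Since $e^{\gamma\varepsilon}=c/\varepsilon$,
$$s_{k'}<s_k\quad\Longrightarrow\quad n_k\ge(c/\varepsilon)\,n_{k'}.\tag{3}$$
Let $D=1+L/\gamma$ and $b=\lceil\log_2D\rceil$. Each scale satisfies $0\le s_k<D$, so it is a $b$-bit integer.

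*Deleting bits.* Two distinct scales *split* at the most significant bit in which they differ. The scales of the positive labels of one instance split at fewer than $c$ positions in total. Indeed, every such position is the split of two scales that are consecutive in sorted order.

Give instance $i$ the weight $\omega_i=\sum_{k\in\mathbb J}y_{ik}/n_k$, so that $\sum_i\omega_i\le K$. Charge $\omega_i$ to every position at which two scales of $i$ split. The total charge is at most $cK$. Delete the $r=\lfloor\varepsilon b/c\rfloor$ least charged positions, and *discard* every instance that charged one of them. The discarded weight is at most $rcK/b\le\varepsilon K$.

*Rates.* Let $\varphi(s)<2^{b-r}$ be the integer formed by the remaining bits of $s$. Define
$$t_k=\exp\big(\gamma(\varphi(s_k)+z_k-s_k)\big),\qquad\rho_k=\frac{t_k}{n_k}=\frac{\exp\big(\gamma(\varphi(s_k)-s_k+\theta)\big)}{\tau n}.$$
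Then $t_k\ge1$, and $\rho_k$ depends only on $s_k$. Set $q_i=0$ if $i$ is discarded or has no retained positive label. Otherwise set $q_i=\rho_{k(i)}$, where $k(i)$ is a positive label of $i$ of least scale.

*Distortion.* The sum $\sum_{k\in\mathbb J}e_k$ equals the sum of $|q_i-\rho_k|/t_k$ over the pairs $(i,k)$ with $k\in\mathbb J$ and $y_{ik}=1$. Discarded instances contribute exactly their weight, which is at most $\varepsilon K$ in total.

Consider any other pair, and let $k'=k(i)$. If $s_{k'}=s_k$, the term is zero. If $s_{k'}<s_k$, these scales split at a position that was not deleted, so $\varphi(s_{k'})<\varphi(s_k)$. This gives $t_k\ge(c/\varepsilon)t_{k'}$. Together with (3),
$$\frac{|q_i-\rho_k|}{t_k}\le\max\Big\{\frac{t_{k'}}{t_kn_{k'}},\frac1{n_k}\Big\}\le\frac{\varepsilon}{c\,n_{k'}}.$$
Each instance has at most $c$ labels, so these terms total at most $\varepsilon\sum_i1/n_{k(i)}\le\varepsilon K$. Hence $\sum_{k\in\mathbb J}e_k\le2\varepsilon K$.

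*Cost.* We have $Q\le\sum_{k\in\mathbb J}t_k\le K\exp(\gamma2^{b-r})$, and
$$\gamma2^{b-r}\le2\gamma(2D)^{1-\varepsilon/c}\le4(L+\gamma)D^{-\varepsilon/c}.$$
This proves part (3). ∎

## Appendix C: Proofs of the Lower Bounds

Throughout this appendix, $\alpha=(\log m)/L\in[0,1]$.

### C.1 The Label Matrix

We use the following published result.

**Lemma 3 (Alwen et al. 2018, Theorem 4.1).** *For every $\zeta>0$ there are directed acyclic graphs on $N$ vertices, with in-degree $O_\zeta(\log N)$, that have the following property. Whenever $x+y\le(1-\zeta)N$, deleting any $x$ vertices leaves a directed path with at least $y$ vertices.*

Apply this with $\zeta=\eta/2$, reverse all edges, and number the vertices in topological order. For large $N$, we obtain a graph on $[N]$ with out-degree $O_\eta(\log N)$, in which $j'\to j$ implies $j'<j$, and such that
$$\text{every }S\subseteq[N]\text{ contains a path with at least }|S|-\eta N\text{ vertices.}\tag{4}$$

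*Parameters.* Choose an integer $W$, depending only on $\eta$, so large that
$$R=\eta^3W\quad\text{and}\quad\Gamma=2W/\eta$$
satisfy $\log R\ge(1-\eta)\log\Gamma$. Let $N=\lfloor(L-\log2)/\log\Gamma\rfloor$. For large $L$ we have $N\log\Gamma\ge(1-\eta)L$, and therefore
$$N\log R\ge(1-2\eta)L.\tag{5}$$

*Instances and labels.* The instances are partitioned into *cells* $\mathbb B_{j,l}$ of size $\Gamma^{j-1}$, for $j\in[N]$ and $l\in[W]$, and a *background* $\mathbb G$ of size $\Gamma^N$. *Level* $j$ is $\mathbb A_j=\bigcup_l\mathbb B_{j,l}$. There is one label for each cell $k=(j,l)$, with positive set
$$\mathbb D_k^+=\mathbb B_k\cup\bigcup_{j'\to j}\mathbb A_{j'}.$$
We call the positives outside $\mathbb B_k$ *inherited*.

For $j\le N+1$, we have $\sum_{j'<j}|\mathbb A_{j'}|\le2W\Gamma^{j-2}=\eta\Gamma^{j-1}$. Consequently, for every label,
$$\text{at most a fraction }\eta\text{ of the positives lie outside }\mathbb B_k,\text{ and at most a fraction }\eta\text{ of the negatives lie outside }\mathbb G.\tag{6}$$
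Moreover, $n\le2\Gamma^N\le1/\tau$ and $1\le n_k\le\eta\Gamma^N\le n/2$. There are $WN\le WL$ labels, and each instance has at most $1+W\cdot O_\eta(\log N)$ of them. So Assumption 1 holds when $C_\eta$ is large enough. Multiplying all sizes by a common integer affects none of the arguments, so $n$ may be arbitrarily large.

*Hidden levels.* Given a memory $\mathbb M$, define
$$a_k=|\mathbb M\cap\mathbb B_k|,\qquad m_j=|\mathbb M\cap\mathbb A_j|,\qquad u_j=1+\max_{j'\to j}m_{j'},$$
where an empty maximum is $0$. Call level $j$ *hidden* if $m_j<Ru_j$. Equivalently,
$$\frac1W\sum_{l=1}^W\frac{a_{j,l}}{u_j}<\eta^3.\tag{7}$$

**Lemma 4 (Many levels are hidden).** *If $|\mathbb M|\le m$, then at least $(1-\alpha-5\eta)N$ levels are hidden.*

*Proof.* Consider a path $j_1\to\dots\to j_p$ of levels that are not hidden. Then $m_{j_1}\ge R$ and $m_{j_{t+1}}\ge Rm_{j_t}$, so $R^p\le m$. By (4) and (5), the number of levels that are not hidden is at most
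$$\frac{\log m}{\log R}+\eta N\le\Big(\frac\alpha{1-2\eta}+\eta\Big)N\le(\alpha+5\eta)N.\qquad∎$$

### C.2 Proof of Theorem 2

*Random inputs.* Let $v=1/\eta\le d$. The input space is $[v]$, and every $\Phi_k$ is the one-hot encoding. Thus every score function is a linear head. The background contains each symbol equally often, which is possible because $v$ divides $\Gamma$. Draw independently:

- for each cell $k$, a *signal* $s_k$ uniform on $[v]$;
- for each level $j$, a distribution $\pi_j$ uniform on the probability simplex over $[v]$;
- for each instance outside $\mathbb G$, a mark that declares it *noisy* with probability $\eta$.

In cell $k=(j,l)$, noisy instances receive independent inputs from $\pi_j$, and all other instances receive the input $s_k$.

It suffices to bound the forgetting on average over these inputs. The memory depends only on $\mathbf Y$ and on the method's random seed. We therefore fix the seed, and with it $\mathbb M$.

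*Reduction to guessing the signal.* Define $A(f,s)=\frac1v\sum_{z\in[v]}\psi(f(s)-f(z))$. The indicator of $s$ attains $A=1-\eta/2$. Since $\psi(t)+\psi(-t)=1$, every $f$ satisfies
$$\frac1v\sum_{s\in[v]}A(f,s)=\frac12.\tag{8}$$
Let $\nu_k$ be the noisy fraction of $\mathbb B_k$, which has mean $\eta$. By (6), the inputs of the positives are within total variation distance $\eta+\nu_k$ of the point mass at $s_k$. The inputs of the negatives are within $\eta$ of uniform. Hence
$$\mathbb E\sup_f|\mathrm{AUC}_k(f)-A(f,s_k)|\le3\eta.\tag{9}$$

**Lemma 5 (Inherited positives mask the signal).** *For $k=(j,l)$, every label-wise learner satisfies*
$$\mathbb E\,A(\hat f_k,s_k)\le\frac12+\frac{a_k}{\eta^2u_j}.$$

*Proof.* Let $\mathbb A^*$ be a predecessor level of $j$ with $u_j-1$ stored instances. If $j$ has no predecessor, let $\mathbb A^*=\emptyset$. Condition on all noise marks, on all signals other than $s_k$, and on the inputs of all noisy instances outside $\mathbb A^*$. The signal $s_k$ remains uniform.

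The multiset of stored negatives is now fixed, because it contains no instance of $\mathbb A^*\cup\mathbb B_k$. The multiset of stored positives is described by its histogram,
$$\mathbf h_0+\mathbf H+a\,\mathbf 1_{s_k}.$$
Here $\mathbf h_0$ and $a\le a_k$ are fixed, and $\mathbf 1_s$ is the $s$-th unit vector. The vector $\mathbf H$ is the histogram of the $t$ stored noisy instances of $\mathbb A^*$, and it is independent of $s_k$.

Let $\Sigma_t$ be the set of vectors of $v$ nonnegative integers with sum $t$. The noise distribution of $\mathbb A^*$ is uniform on the simplex, so the Dirichlet integral shows that $\mathbf H$ is uniform on $\Sigma_t$. For each $s$, the vector $\mathbf H+a\mathbf 1_s$ is therefore uniform on a subset of $\Sigma_{t+a}$ of relative size
$$\frac{|\Sigma_t|}{|\Sigma_{t+a}|}=\prod_{y=1}^{v-1}\frac{t+y}{t+a+y}\ge1-\frac{va_k}{t+1}.$$
So, for every value of $s_k$, the learner's observation is within total variation distance $va_k/(t+1)$ of one fixed distribution. Under that distribution, (8) gives the value $\frac12$. The conditional expectation of $A(\hat f_k,s_k)$ is thus at most $\frac12+va_k/(t+1)$.

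Finally, $t\sim\mathrm{Binomial}(u_j-1,\eta)$, so
$$\mathbb E\frac1{t+1}=\frac{1-(1-\eta)^{u_j}}{\eta u_j}\le\frac1{\eta u_j}.$$
Substituting $v=1/\eta$ completes the proof. ∎

*Conclusion.* By Lemma 5 and (7), the average of $\mathbb E\,A(\hat f_k,s_k)$ over the labels of a hidden level is at most $\frac12+\eta$. Applying (9) to both the best head and the learned head, the average loss of AUC on that level is at least
$$\Big(1-\frac\eta2-3\eta\Big)-\Big(\frac12+\eta+3\eta\Big)\ge\frac12-8\eta .$$
On every other level the loss is nonnegative, since all score functions are linear heads. Lemma 4 now gives
$$F^*\ge(1-\alpha-5\eta)\Big(\frac12-8\eta\Big)\ge\frac{1-\alpha}2-11\eta.\qquad∎$$

*Uniform sampling on these tasks.* Take the plan with all rates equal to $Q/n$, where $Q=\varepsilon^4m/(2d)$, and retain the labels with $n_k\ge n/Q$. All distortions vanish, and Algorithm 1 samples uniformly. Level $j$ is retained whenever $\Gamma^{N-j+1}\le Q/2$. For fixed $\eta$, $\varepsilon$ and $\alpha>0$, and with $\log d=o(L)$, this covers a fraction at least $\alpha-o(1)$ of the levels. By Lemma 1, the forgetting is at most $\frac{1-\alpha}2+C\varepsilon+o(1)$. Taking $\varepsilon=\eta$ justifies Remark (2).

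### C.3 Proof of Theorem 4

Use the same label matrix. Give each input one coordinate per label, and let $\Phi_k$ read coordinate $k$. This coordinate equals $+1$ on $\mathbb B_k$, $-1$ on the inherited positives of $k$, and $0$ on its negatives.

Fix $\mathbb M$. For $k=(j,l)$, let $b_k$ be the number of stored inherited positives. Then $b_k\ge u_j-1$.

*Part (1).* The negatives contribute a constant to the risk. Write $\Delta=\Delta_k^+$. If $a_k\le b_k$ and $w>0$, then convexity and monotonicity give
$$\begin{aligned}a_k\ell(w-\Delta)+b_k\ell(-w-\Delta)&=a_k\big[\ell(w-\Delta)+\ell(-w-\Delta)\big]+(b_k-a_k)\,\ell(-w-\Delta)\\&\ge(a_k+b_k)\,\ell(-\Delta).\end{aligned}$$
So $w=0$ is at least as good as every $w>0$, and the minimum-norm minimizer has $w_k\le0$. By (6), its AUC is at most $\frac12$, whereas $w_k=1$ has AUC at least $1-\eta$.

The remaining labels have $a_k\ge b_k+1\ge u_j$. By (7), they form less than a fraction $\eta^3$ of any hidden level. Every label has a nonnegative loss of AUC. By Lemma 4, the forgetting is therefore at least
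$$(1-\alpha-5\eta)(1-\eta^3)\Big(\frac12-\eta\Big)\ge\frac{1-\alpha}2-5\eta .$$

*Part (2).* Let $\ell(z)=[1-z]_+$, and let $f$ have $w_k=-1$ for all $k$. The loss of a positive is $\Delta_k^++2$ on $\mathbb B_k$ and $\Delta_k^+$ on the inherited positives.

By (6), the average over $\mathbb D_k^+$ is at least $\Delta_k^++2(1-\eta)$. If $a_k\ge1$, then $a_k+b_k\ge u_j$. Hence the average over $\mathbb M_k^+$ is at most $\Delta_k^++2\min\{1,a_k/u_j\}$, and this bound also holds when $a_k=0$. All negatives have the same nonnegative loss, so their term on the memory is at most their term on $\mathbb D$.

By Lemma 4 and (7), the average of $\min\{1,a_k/u_j\}$ over all labels is at most $\alpha+5\eta+\eta^3$. Therefore
$$\widehat R_{\mathbb D}(f)-\widehat R_{\mathbb M}(f)\ge2(1-\eta)-2(\alpha+5\eta+\eta^3)\ge2(1-\alpha)-14\eta.\qquad∎$$

## Appendix D: Proof of Proposition 1

Let $h=d/\varepsilon^2$. Store instance $i$ independently with probability
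$$p_i=\min\Big\{1,\ h\sum_k\Big(\frac{y_{ik}}{|\mathbb D_k^+|}+\frac{1-y_{ik}}{|\mathbb D_k^-|}\Big)\Big\},$$
and give it the weight $1/p_i$. The expected size is at most $2Kh\le\varepsilon m$. So the memory overflows with probability at most $\varepsilon$, in which case we store nothing.

Let $\xi_i$ indicate that $i$ is drawn, and let $\mathbb S=\mathbb D_k^\pm$. Each $i\in\mathbb S$ has either $p_i=1$, and then $\xi_i/p_i-1=0$, or $p_i\ge h/|\mathbb S|$. Applying (2) to the instances of the second kind gives
$$\mathbb E\max_{H\in\mathcal H}\Big|\sum_{i\in\mathbb S\cap H}\Big(\frac{\xi_i}{p_i}-1\Big)\Big|\le C|\mathbb S|\sqrt{d/h}=C\varepsilon|\mathbb S|.$$
Normalizing as in Lemma 2, the weighted frequencies of all sets in $\mathcal H$ have expected maximal error at most $C\varepsilon$. As in the proof of Lemma 1, maximizing the weighted AUC on the memory then has forgetting at most $C\varepsilon$. ∎
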